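# Convex Inversion by a Minimum Principle

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We are concerned with a system of $n$ equations $f(x,y)=0$, where $x\in R^n$ and $y\in R^m$, and with conditions under which it determines $x$ globally as a convex function $h(y)$. The main theorem of Warburton and Ziemba [7, Theorem 3], which they apply to dynamic programming, gives such conditions. Let $D$ be a rectangle, let $B$ be open and convex, and let $f:D\times B\to R^n$ be quasiconcave and of class $C^1$. Suppose that

$$S=\{y\in B \mid f(x,y)=0 \text{ for some } x\in D\}$$

is not empty and that the Jacobian $J_xf$ is a $P$ matrix of Leontief type on $D\times S$. The theorem asserts that $h$ is well defined, convex and of class $C^1$ on $S$.

The proof in [7] rests on three outside results: the global univalence theorem of Gale and Nikaidô [2], the implicit function theorem, and the nonnegativity of the inverse of a Leontief $P$ matrix. The proof in Section 2 quotes none of them. Its only tool is a minimum principle for matrices, proved in a few lines. This yields a two-sided inequality between any two zeros of $f$, from which uniqueness and convexity are read off. A second use of the principle gives continuity, and the same inequality then gives the derivative. The hypothesis on $J_xf$ is needed only at the zeros of $f$. Zeros on the boundary of $D$ are included, whereas the regularity lemma of [7] is stated for open domains.

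Several ingredients are known. The idea of deriving convexity by applying the inverse Jacobian to the quasiconcavity inequality belongs to [7], where it is used after $h$ has been constructed. For convex maps whose Jacobians have nonnegative inverses, uniqueness is obtained from tangent inequalities in the global Newton theorem of Ortega and Rheinboldt [4, Section 13.3]; see also Moré and Rheinboldt [3]. The minimum principle is a standard property of $M$ matrices, and its proof below uses a determinant argument going back to Fiedler and Pták [1]. Continuity is proved by the usual device of comparison with a supersolution. The contribution of this note is to show that these elementary steps suffice for the whole theorem.

Among related results, Pierskalla [5] treated a single equation, Würker [8] gave conditions for a component of $h$ to be convex or concave when the $f_i$ are convex, and Planqué [6] considered the inverse of an invertible convex map. We know of no earlier proof of the Warburton–Ziemba theorem other than their own.

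Inequalities between vectors are componentwise, and a prime denotes transposition. A *rectangle* is a product $D=D_1\times\cdots\times D_n$ of nondegenerate intervals, which need not be open, closed or bounded. The map $f$ is *quasiconcave* if each of the sets $\{f_i\geqslant\alpha\}$ is convex. We write its Jacobian as $Jf=[J_xf,J_yf]$. A *$P$ matrix* is a square matrix whose principal minors are all positive. A matrix of *Leontief type* has the form $I-A$, where $A\geqslant0$ has row sums at most one. We shall use only the fact that its off-diagonal entries are nonpositive.

The set $S$ need not be open or convex (see Section 3), so the conclusion calls for two conventions. A function $g$ is *of class $C^1$* on a set $E$ if there is a continuous matrix function $Jg$ on $E$ such that, for each $z\in E$,

$$g(w)=g(z)+Jg(z)(w-z)+o(|w-z|)\qquad\text{as } w\to z \text{ in } E.$$

As in the proofs of [7], *convexity* of $h$ on $S$ is expressed by

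$$h(y^1)-h(y^0)\geqslant Jh(y^0)(y^1-y^0)\qquad\text{for all } y^0,y^1\in S. \tag{1}$$

If $y^0\in S$ is a convex combination $\sum\lambda_ky^k$ of points of $S$, then averaging (1) gives $h(y^0)\leqslant\sum\lambda_kh(y^k)$. In particular, $h$ is convex in the ordinary sense on every convex subset of $S$.

## 2. The Global Solution

We begin with the minimum principle. For a set $N$ of indices, $M_N$ and $u_N$ denote the corresponding principal submatrix of $M$ and subvector of $u$.

LEMMA. *Let $M$ be a $P$ matrix with nonpositive off-diagonal entries. If for each $i$ either $u_i\geqslant0$ or $(Mu)_i\geqslant0$, then $u\geqslant0$.*

*Proof.* Suppose that $N=\{i\mid u_i<0\}$ is not empty. For $i\in N$ we have $(M_Nu_N)_i\geqslant(Mu)_i\geqslant0$, since the omitted terms $M_{ij}u_j$, $j\notin N$, are nonpositive. Thus the numbers $d_i=-(M_Nu_N)_i/u_i$ are nonnegative, and $(M_N+\operatorname{diag}d)\,u_N=0$. This is impossible, because by multilinearity (with $\det M_\varnothing=1$)

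$$\det(M_N+\operatorname{diag}d)=\sum_{K\subseteq N}\det M_K\prod_{i\in N\setminus K}d_i\;\geqslant\;\det M_N>0. \qquad\square$$

Every zero of $f$ lies in $D\times S$, so the following statement contains Theorem 3 of [7].

THEOREM. *Let $D\subset R^n$ be a rectangle, let $B\subset R^m$ be open and convex, and let $f:D\times B\to R^n$ be quasiconcave and of class $C^1$, with $S\neq\varnothing$. Assume that at each zero of $f$ the matrix $J_xf$ is a $P$ matrix with nonpositive off-diagonal entries. Then for each $y\in S$ the equation $f(x,y)=0$ has exactly one solution $x=h(y)$ in $D$. The function $h$ is of class $C^1$ on $S$ and is convex in the sense of* (1).

*Proof.* At a zero $z$ of $f$ put

$$M(z)=J_xf(z),\qquad L(z)=-M(z)^{-1}J_yf(z).$$

If $f_i(w)\geqslant0$, then by quasiconcavity $f_i\geqslant0=f_i(z)$ on the segment from $z$ to $w$. Differentiating along this segment at $z$, we find that

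$$f(z)=0,\quad f_i(w)\geqslant0\quad\Longrightarrow\quad\nabla f_i(z)'(w-z)\geqslant0. \tag{2}$$

*Uniqueness.* Let $z^0=(x^0,y^0)$ and $z^1=(x^1,y^1)$ be zeros of $f$. By (2),

$$M(z^0)\,[\,x^1-x^0-L(z^0)(y^1-y^0)\,]=Jf(z^0)(z^1-z^0)\geqslant0,$$

so the vector in brackets is nonnegative by the Lemma. The same holds with the two zeros interchanged. Therefore

$$L(z^0)(y^1-y^0)\;\leqslant\;x^1-x^0\;\leqslant\;L(z^1)(y^1-y^0). \tag{3}$$

If $y^1=y^0$, this forces $x^1=x^0$. Hence $h$ is well defined on $S$.

*Continuity.* Fix a zero $z^0=(x^0,y^0)$, and let $F$ be the set of indices $i$ for which $x^0_i$ is not the largest element of $D_i$. As the principal minors of $M(z^0)$ are nonzero, there is a vector $v$ with

$$(M(z^0)v)_i=1\quad(i\in F),\qquad v_i=0\quad(i\notin F).$$

By the Lemma, $v\geqslant0$. So for every sufficiently small $\varepsilon>0$ the point $p=x^0+\varepsilon v$ lies in $D$, and $f_i(p,y^0)=\varepsilon+o(\varepsilon)>0$ for $i\in F$.

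Fix such an $\varepsilon$, and let $y\in S$ be so near $y^0$ that $f_i(p,y)>0$ for all $i\in F$. Put $z=(h(y),y)$ and $u=p-h(y)$. If $i\in F$, then $(M(z)u)_i\geqslant0$ by (2) with $w=(p,y)$. If $i\notin F$, then $u_i\geqslant0$ because $p_i=\max D_i$. The Lemma gives $h(y)\leqslant p$. Together with (3), this shows that

$$L(z^0)(y-y^0)\leqslant h(y)-h(y^0)\leqslant\varepsilon v$$

for all $y\in S$ near $y^0$. Since $\varepsilon$ may be taken arbitrarily small, $h$ is continuous at $y^0$.

*Differentiability and convexity.* The matrix $G(y)=L(h(y),y)$ is therefore continuous on $S$. By (3), for all $y^0,y^1\in S$,

$$0\leqslant h(y^1)-h(y^0)-G(y^0)(y^1-y^0)\leqslant[G(y^1)-G(y^0)](y^1-y^0).$$

The right side is $o(|y^1-y^0|)$ as $y^1\to y^0$. Hence $h$ is of class $C^1$ with $Jh=G$, and the left inequality is (1). $\square$

## 3. Examples

The first example explains the conventions of Section 1. Take $n=m=1$, $D=[1,4]$, $B=R$ and $f(x,y)=x-y^2$. Then $f$ is concave and $J_xf=1$, so all the hypotheses of [7] hold. The solution $h(y)=y^2$ satisfies (1), but its domain $S=[-2,-1]\cup[1,2]$ is neither open nor convex.

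The second example shows that the hypotheses of the Theorem do not make $f(\cdot,y)$ univalent, so the proof does not pass through the conclusion of the Gale–Nikaidô theorem. Consider a production system with outputs $x\in D=[0,\infty)^n$, a matrix $A\geqslant0$ whose row sums are less than one, and a nonnegative convex $C^1$ demand $g:B\to R^n$. Let $\varphi:R\to R$ be nondecreasing and of class $C^1$, with $\varphi(t)=t$ near $0$ and $\varphi$ constant for $t\geqslant1$. Put

$$f_i(x,y)=\varphi\big(x_i-(Ax)_i-g_i(y)\big).$$

Each $f_i$ is a nondecreasing function of a concave function, and so is quasiconcave. At every zero, $J_xf=I-A$. This is a $P$ matrix, being strictly diagonally dominant with positive diagonal. The Theorem applies, and $h(y)=(I-A)^{-1}g(y)$. Yet for each $y$, the value of $f$ at $x=(t,\dots,t)$ is the same for all large $t$.

## 4. Remarks

One may prefer to say that a function is of class $C^1$ on a set when it is locally the restriction of a $C^1$ function on an open set. The Theorem holds under this reading also. If $f$ has such an extension near a zero $(x^0,y^0)$, the classical implicit function theorem provides open neighborhoods $U$ of $x^0$ and $V$ of $y^0$ such that the zeros of the extension in $U\times V$ form the graph of a $C^1$ map $\psi:V\to U$. Since $h$ is continuous, $h=\psi$ on $S$ near $y^0$. If $x^0$ is interior to $D$, this also shows that $y^0$ is interior to $S$.

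The rectangular shape of $D$ was used only in proving continuity. The Theorem remains true for any open convex $D$: take $F=\{1,\dots,n\}$, and the proof is otherwise unchanged.

The application to dynamic programming in [7] also uses the fact that $h$ is nonincreasing when $f$ is nondecreasing in $y$. This follows from (3) as well. In that case $M(z)(-L(z))=J_yf(z)\geqslant0$, so $L(z)\leqslant0$ by the Lemma applied to each column. The right half of (3) then gives $h(y^1)\leqslant h(y^0)$ for all $y^1\geqslant y^0$ in $S$, even if $S$ is disconnected.
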